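# Random ReLU Networks Can Be Fooled Without Flipping a Neuron, up to Width $d^{3/2}$ or Depth $d^{1/5}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a ReLU network with random weights has adversarial examples that leave the on/off state of every hidden neuron unchanged. We show that the answer is governed by a single explicit function of the widths. Below the threshold such examples exist, at asymptotically the distance predicted by linearizing the network. Above it there are none at that scale. For input dimension $d$, constant depth and equal hidden widths, the threshold is width $d^{3/2}$. For width $d$, it is depth $d^{1/5}$. For wide networks of critical size we find the limiting probability that such an example exists, and the length of the shortest perturbation that reaches one.

## 1 Introduction

A popular explanation of adversarial examples [17] is that neural networks behave like linear functions [9]. A ReLU network is exactly linear on the set of inputs that share the activation pattern of a given example. This region, however, has walls very close to the example. In a random network, the nearest adversarial example to $x\in\mathbb R^d$ is at distance of order $\|x\|/\sqrt d$, and so are the hyperplanes of most of the neurons in the first layer. One may therefore expect that any attack has to switch some neurons on or off.

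In this paper we determine when this expectation is right. Call an adversarial example *silent* if it has the same activation pattern as the original example, in all hidden layers. For a network with input dimension $d_1=d$ and hidden widths $d_2,\dots,d_t$, the relevant quantity turns out to be
$$\beta=\sum_{j=1}^{t-1}d_{j+1}\Big(\frac1{d_1}+\dots+\frac1{d_j}\Big)^{3/2}.$$
When $\beta\to0$, an attacker can steer around all the walls, at asymptotically no cost in length. When $\beta\to\infty$, every attack of length $O(\|x\|/\sqrt d)$ flips a neuron. The depth may grow with $d$, and the only assumption on the architecture is $\sum_j 1/d_j\to0$.

### 1.1 Related Work

Daniely and Schacham [7] proved that gradient flow finds adversarial examples in random ReLU networks whose widths decrease rapidly. Their main tool is a strong form of surjectivity, in which every large set of columns of a weight matrix is surjective. They use it to show that the gradient stays large although neurons flip along the way. Our question comes from observing that the same property lets an attacker send the whole perturbation through neurons that are far from flipping (Theorem 3.3).

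The restriction on the widths was relaxed by Bubeck et al. [3] and by Bartlett, Bubeck and Cherapanamjeri [1], and was removed, for constant depth, by Montanari and Wu [15]. Daniely and Mehalel [6] treat convolutional networks with smooth activations. These works establish *approximate* linearity near the example, and do not address whether the activation pattern can be preserved. Our results show that approximate and exact linearity have different thresholds. At constant depth a gradient step succeeds at every diverging width [15], while silent examples disappear at width $d^{3/2}$.

Searching for an adversarial example inside the linear region is a convex problem. Bastani et al. [2] proposed it, in the $\ell^\infty$ norm, as a tractable way to estimate robustness, and Croce and Hein [5] built an attack on it. Activation patterns have also been proposed as run-time monitors [4] and as specifications of a class [8]. For random networks and the $\ell^2$ norm, we determine when the convex restriction loses nothing, and hence when a monitor that sees only the pattern can be bypassed for free. Hanin and Rolnick [12] showed that the distance to the nearest wall of a region scales as the reciprocal of the number of neurons. What matters here is a different quantity, the Gaussian width of the region.

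The closest mathematical result is due to Kabluchko [13], who proved that the zero cell of an isotropic Poisson hyperplane tessellation of $\mathbb R^d$ has asymptotically $\sqrt{2\pi/3}\,d^{3/2}$ facets in expectation. For one hidden layer, the exponent $3/2$ can be anticipated from this. His proof relies on exact formulas for independent hyperplanes. In a deep network the hyperplanes are dependent and anisotropic, and we also need the length of the perturbation. We instead apply Gordon's comparison inequality [10], in the form given in [18], layer by layer. The parameter $\sum_j1/d_j$ is known from Hanin and Nica [11] to control the fluctuations of the gradient.

## 2 Preliminaries

**Neural Networks.** We use the model of [7]. Let $t\ge2$, and let $W_j$ be a $d_{j+1}\times d_j$ matrix for $1\le j\le t$, where $d_1=d$ and $d_{t+1}=1$. The network computes
$$h(x)=W_t\,\sigma(W_{t-1}\cdots\sigma(W_1x)),$$
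where $\sigma$ is the coordinate-wise ReLU. Layer $j$ has $d_j$ neurons, and layers $2,\dots,t$ are hidden. We write
$$\lambda_j=\sum_{i=1}^j\frac1{d_i},\qquad \beta=\sum_{j=1}^{t-1}d_{j+1}\lambda_j^{3/2}.$$

**Random Weights.** The weights are *random* if the matrices are independent and each has i.i.d. centered Gaussian entries. By homogeneity, the variances do not affect the quantities below.

**Silent perturbations.** Fix $x_0\neq0$. Its *linear region* $R$ is the set of $x$ at which the input of every hidden neuron has the same sign as at $x_0$. It is a convex cone on which $h$ is linear. A *silent adversarial example* is a point $x\in R$ with $h(x)h(x_0)<0$. Define
$$\rho=\frac{\sqrt d}{\|x_0\|}\inf\{\|x-x_0\|: x\in R,\ h(x)h(x_0)<0\},\qquad a=\frac{\sqrt d}{\|x_0\|}\cdot\frac{|h(x_0)|}{\|\nabla h(x_0)\|},$$
with $\inf\emptyset=\infty$. Thus $a$ is the normalized distance to the decision boundary of the linearized network, and $\rho\ge a$. When $\rho$ is finite, it is computed by a convex quadratic program.

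**Convention.** The depth and the widths are functions of $d$, and $d\to\infty$. "W.h.p." means with probability $1-o(1)$.

## 3 Results

### 3.1 Results for Random Matrices

Our main result locates the threshold.

**Theorem 3.1.** *Assume that $\lambda_t=o(1)$. Fix $x_0\ne0$ and let the weights be random. Then $a$ converges in distribution to the absolute value of a standard Gaussian, and the following hold.*

1. *If $\beta=o(1)$, then w.h.p. $\rho=(1+o(1))\,a$.*
2. *If $\beta=\omega(1)$, then for every constant $r$, w.h.p. $\rho\ge r$. If in addition the depth is constant, then w.h.p. $\rho=\infty$.*

For constant depth and polynomially related widths, the local linearity proved in [1] shows that $a$ is asymptotically the normalized distance to the nearest adversarial example of any kind. In that setting, part 1 says that silence is free.

For constant depth, $\lambda_j=\Theta(1/\min_{i\le j}d_i)$. If all the widths equal $d$, then $\beta=\Theta(t^{5/2}/\sqrt d)$. This gives the two thresholds in the title.

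**Corollary 3.1.** *In the setting of Theorem 3.1:*

1. *Let the depth be constant. If $d_{j+1}=o(\min_{i\le j}d_i^{3/2})$ for all $j<t$, then w.h.p. $\rho=(1+o(1))a$. If $d_{j+1}=\omega(\min_{i\le j}d_i^{3/2})$ for some $j<t$, then w.h.p. the network has a constant sign on the whole linear region of $x_0$.*
2. *Let all the widths be $d$. If $t=o(d^{1/5})$, then w.h.p. $\rho=(1+o(1))a$. If $t=\omega(d^{1/5})$, then $\rho\to\infty$ in probability.*

The probabilities do not depend on $x_0$. By Markov's inequality, for any distribution on $\mathbb R^d\setminus\{0\}$, these conclusions therefore hold for most networks and most examples.

For wide networks we can describe the transition exactly. At constant depth, the first assumption below just says that all hidden widths are $\omega(d)$.

**Theorem 3.2.** *Assume that $\sum_{j=2}^t\sqrt{d/d_j}=o(1)$, and that the total number of hidden neurons is $(\beta_0+o(1))d^{3/2}$ for a constant $\beta_0>0$. Fix $x_0\neq 0$ and let the weights be random. Then w.h.p. the following holds. If $a>\frac{\pi}{\sqrt3\beta_0}$, then $\rho=\infty$. Otherwise, $\rho$ is within $o(1)$ of the smallest positive solution $s$ of*
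$$s^2-\frac{2\beta_0}{3\pi}s^3=a^2.$$
*In particular, the probability that a silent adversarial example exists tends to $\Pr\big(|Z|\le\frac{\pi}{\sqrt3\beta_0}\big)$, where $Z\sim\mathcal N(0,1)$.*

The solution satisfies $s\le\sqrt3\,a$. So in this regime silence either costs a factor of at most $\sqrt3$ in length, or is impossible.

As a consistency check, view the output neuron as one more hyperplane. For large $\beta_0$, the limiting probability that it cuts the region, multiplied by the number of neurons, approaches $\sqrt{2\pi/3}\,d^{3/2}$. This is the facet count of [13].

### 3.2 Result for Strongly Surjective Matrices

Following [7], a $k\times n$ matrix is *$(c_1,c_2)$-surjective* if every submatrix formed by at least $c_1n$ of its columns maps the unit ball onto a set containing the ball of radius $c_2$ around the origin. For such matrices no randomness is needed, and much more than the pattern can be preserved.

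**Theorem 3.3.** *Let $0<c_1\le\frac12$, $0<c_2\le1$, $\kappa=\frac{2}{c_2\sqrt{c_1}}$ and $\mu>0$. Assume that all the weight matrices are $(c_1,c_2)$-surjective, that $c_1d_t\ge3$, and that in each hidden layer at least a $2c_1$ fraction of the neurons have input at least $\mu$ at $x_0$. If $2\kappa^t|h(x_0)|<\mu\sqrt{d_t}$, then there is a vector $v$ with*
$$h(x_0+v)=-h(x_0),\qquad \|v\|\le\sqrt d\,\|v\|_\infty\le2\kappa^t|h(x_0)|.$$
*Moreover, at $x_0+v$ the hidden neurons whose input was at least $\mu$ remain active, and every other hidden neuron has exactly the same input as at $x_0$.*

The deterministic theorem of [7] assumes constant depth, $d_t=\omega(\ln d)$, $\mu=c_2\|x_0\|/\sqrt d$ and $|h(x_0)|\le\|x_0\|\sqrt{\ln d/d}$. Under these assumptions Theorem 3.3 gives a silent perturbation of Euclidean length $\tilde O(\|x_0\|/\sqrt d)$ whose coordinates are all $\tilde O(\|x_0\|/d)$. The bound on the spectral norms assumed in [7] is not needed.

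## 4 Proofs

### 4.1 Preliminaries and Notation

A vector or a linear map is *standard Gaussian* if its entries in orthonormal bases are i.i.d. $\mathcal N(0,1)$. For a nonempty compact set $S$ in a Euclidean space and a standard Gaussian vector $g$, let
$$\operatorname{rad}(S)=\max_{p\in S}\|p\|,\qquad w(S)=\mathbb E\max_{p\in S}\langle g,p\rangle\ge0 .$$
The Gaussian Poincaré inequality gives the first of the following bounds, and the first implies the second:
$$\operatorname{Var}\Big(\max_{p\in S}\langle g,p\rangle\Big)\le\operatorname{rad}(S)^2,\qquad w(S\cup S')\le\max\{w(S),w(S')\}+2\operatorname{rad}(S\cup S').\tag{1}$$
We use two further known results.

**Theorem 4.1** ([19, Corollary 5.35]). *For $n\ge m$, with probability at least $1-2e^{-s^2/2}$, all the singular values of an $n\times m$ standard Gaussian matrix are within $\sqrt m+s$ of $\sqrt n$.*

**Theorem 4.2** (Gordon [10], in the form of [18]). *Let $U\subset\mathbb R^n$ and $V\subset\mathbb R^m$ be compact, and let $\psi$ be continuous on $U\times V$. Let $G\in\mathbb R^{m\times n}$, $g\in\mathbb R^n$ and $\xi\in\mathbb R^m$ be independent standard Gaussians. For every $s$,*
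$$\Pr\Big(\min_{u\in U}\max_{v\in V}\,[\langle v,Gu\rangle+\psi(u,v)]<s\Big)\le2\Pr\Big(\min_{u\in U}\max_{v\in V}\,[\|v\|\langle g,u\rangle+\|u\|\langle\xi,v\rangle+\psi(u,v)]\le s\Big).$$

By taking limits in $s$, the two inequalities inside the probabilities may be made both strict or both weak. We need the following standard consequence.

**Lemma 4.1.** *Let $G,g,\xi$ be as above. Let $S\subset\mathbb R^n$ be compact and let $Q\subset\mathbb R^m$ be closed and convex.*

1. *$\Pr(GS\cap Q\ne\emptyset)$ is at most twice the probability that there is no $v$ satisfying $\langle v,y-\|p\|\xi\rangle>\|v\|\langle g,p\rangle$ for all $p\in S$, $y\in Q$.*
2. *If $S$ is convex, then $\Pr(GS\cap Q=\emptyset)$ is at most twice the probability that there are no $p\in S$, $y\in Q$ satisfying $\big\|y-\|p\|\xi\big\|\le\langle g,p\rangle$.*

*Proof.* By intersecting $Q$ with growing balls, we may assume that it is compact. We may also assume that both sets are nonempty. Let $v$ range over the unit sphere, and put $\psi(v)=\min_{y\in Q}\langle v,y\rangle$.

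If $GS$ meets $Q$, then $\min_p\max_v[\psi(v)-\langle v,Gp\rangle]\le0$. A vector as in part 1 gives $\min_p\max_v[\psi(v)-\langle g,p\rangle-\|p\|\langle\xi,v\rangle]>0$. Theorem 4.2 yields part 1.

If $S$ is convex and $GS$ misses $Q$, then strict separation gives $\min_v\max_p[\langle v,Gp\rangle-\psi(v)]<0$. A pair as in part 2 gives $\min_v\max_p[\langle g,p\rangle+\|p\|\langle\xi,v\rangle-\psi(v)]\ge0$. Theorem 4.2, applied to $G^\top$, yields part 2. ∎

### 4.2 Proof of Theorem 3.3

We first show that strong surjectivity provides preimages with small coordinates. This is a version of Kashin's representation (see [14]).

**Lemma 4.2.** *Let $W$ be a $(c_1,c_2)$-surjective $k\times n$ matrix with $c_1n\ge3$, and let $I\subset[n]$ satisfy $|I|\ge2c_1n$. Every $y\in\mathbb R^k$ equals $Wv$ for some $v$ supported on $I$ with $\|v\|_\infty\le\kappa\|y\|/\sqrt n$.*

*Proof.* Let $u$ be a unit vector and let $m=\lceil c_1n\rceil$. Let $A\subset I$ consist of the $m$ indices in $I$ at which $W^\top u$ is smallest in absolute value. Surjectivity gives $\|(W^\top u)_A\|\ge c_2$, so every coordinate in $I\setminus A$ has absolute value at least $c_2/\sqrt m$. Hence
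$$\|(W^\top u)_I\|_1\ge c_2\frac{c_1n-1}{\sqrt{c_1n+1}}\ge\frac{c_2\sqrt{c_1n}}2=\frac{\sqrt n}\kappa .$$
The compact convex set $\{Wv:\operatorname{supp}v\subset I,\ \|v\|_\infty\le\kappa/\sqrt n\}$ thus has support function at least $1$ in every unit direction. It therefore contains the unit ball. ∎

*Proof (of Theorem 3.3).* Surjectivity implies $d_1\ge\dots\ge d_t$. Let $I_1=[d]$, and for $2\le j\le t$ let $I_j$ be the set of neurons in layer $j$ whose input at $x_0$ is at least $\mu$. Put $v_{t+1}=-2h(x_0)$. For $j=t,\dots,1$, use Lemma 4.2 to choose $v_j$ supported on $I_j$ with
$$W_jv_j=v_{j+1},\qquad\|v_j\|\le\sqrt{d_j}\,\|v_j\|_\infty\le\kappa\|v_{j+1}\|.$$
Then $\|v_j\|_\infty\le2\kappa^t|h(x_0)|/\sqrt{d_j}<\mu$. Take $v=v_1$. If the input of a hidden layer $j$ changes by $v_j$, then the neurons in $I_j$ stay active and the others are untouched. So its output changes by $v_j$, and the input of the next layer changes by $v_{j+1}$. The theorem follows by induction. ∎

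### 4.3 Reduction to a Random Polyhedron

From now on $\lambda_t=o(1)$, the matrices $W_j$ are standard Gaussian, and $\|x_0\|=1$. Define $e_1=x_0$ and
$$z_{j+1}=W_je_j,\qquad\nu_{j+1}=\|\sigma(z_{j+1})\|,\qquad e_{j+1}=\sigma(z_{j+1})/\nu_{j+1}.$$
Let $E_1=e_1^\perp$. For $2\le j\le t$, let $E_j$ be the space of vectors orthogonal to $e_j$ that are supported on the positive coordinates of $z_j$. Let $n_j=\dim E_j$, let $\Pi_j$ be the orthogonal projection onto $E_j$, and let $G_j$ be the restriction of $W_j$ to $E_j$. If $\nu_j=0$, we take any unit vector as $e_j$ and put $E_j=\{0\}$. This happens in some hidden layer with probability at most $\sum_j2^{-d_j}=o(1)$.

The vectors $z_2,\dots,z_t$ and the scalar $Z=z_{t+1}$ are independent standard Gaussians. Given $W_1,\dots,W_{j-1}$, the vector $z_{j+1}$ and the map $G_j$ are independent standard Gaussians. Given all the $z_j$, the maps $G_1,\dots,G_t$ are independent standard Gaussians.

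Define linear maps $M_j:E_1\to E_j$ and linear functionals $\zeta_j,\ell$ on $E_1$ by $M_1=\mathrm{Id}$, $\zeta_1=0$ and
$$M_{j+1}=\frac{\Pi_{j+1}G_jM_j}{\nu_{j+1}},\qquad\zeta_{j+1}=\zeta_j+\frac{e_{j+1}^\top G_jM_j}{\nu_{j+1}},\qquad\ell=-\operatorname{sign}(Z)\,G_tM_t .$$
Suppose that $p\in E_1$ and that $e_1+p$ has the activation pattern of $x_0$ up to layer $j$. By induction, the output of layer $j$ is $\nu_2\cdots\nu_j[(1+\zeta_jp)e_j+M_jp]$, and the input of layer $j+1$ is
$$\nu_2\cdots\nu_j\big[(1+\zeta_jp)\,z_{j+1}+G_jM_jp\big].\tag{2}$$

Consider independent nonnegative variables, the $i$th of which has mean $1+O(1/d_i)$ and variance $O(1/d_i)$. Since $\lambda_t=o(1)$, Doob's inequality shows that w.h.p. all their partial products are $1+o(1)$. Applying this to $2n_i/d_i$ and to $2\nu_i^2/d_i$, we get that w.h.p., uniformly in $2\le j\le t$,
$$n_j=(\tfrac12+o(1))d_j,\qquad \nu_j^2=(\tfrac12+o(1))d_j,\qquad\prod_{i=2}^j\frac{n_i}{\nu_i^2}=1+o(1).\tag{3}$$

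Let $\operatorname{tail}_k(M)$ be the sum of the squared singular values of $M$, omitting the $k$ largest.

**Lemma 4.3.** *Condition on values of $z_2,\dots,z_{t+1}$ that satisfy (3).*

1. *For each $T\le t$ we can write $\ell(p)=\alpha\langle g,M_Tp\rangle$, where $g$ is a standard Gaussian in $E_T$ independent of $G_1,\dots,G_{T-1}$, and w.h.p. $\alpha=1+o(1)$.*
2. *W.h.p. $\max_{j\le t}\|\zeta_j\|=o(\sqrt d)$.*
3. *$\Pr(\|M_j\|^2>2e^8d\lambda_j)\le e^{-1/\lambda_j}$ for each $j$.*
4. *$\mathbb E\operatorname{tail}_k(M_j)\le2d\,e^{-k\lambda_j}$ for each $j$ and $k$.*

*Proof.* The maps $H_i=\Pi_{i+1}G_i:E_i\to E_{i+1}$ and the functionals $e_{i+1}^\top G_i$ are all independent standard Gaussians.

(1) For $T=t$ take $\alpha=1$. For $T<t$ let
$$y=-\operatorname{sign}(Z)(\nu_{T+1}\cdots\nu_t)^{-1}H_{T+1}^\top\cdots H_{t-1}^\top G_t^\top,$$
and take $\alpha=\|y\|$ and $g=H_T^\top y/\alpha$. Then $\alpha^2$ is distributed as $\prod_{i=T+1}^t\chi^2_{n_i}/\nu_i^2$, with independent factors. This is $1+o(1)$ w.h.p., by (3) and the remark preceding it.

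(2) Given the $H_i$, the sequence $\zeta_j$ is a martingale. By (3), $\mathbb E\|M_j\|_F^2\le2d$, and so $\mathbb E\|\zeta_t\|^2\le\sum_{j<t}2d/\nu_{j+1}^2=O(d\lambda_t)$. Now use Doob's inequality.

(3) Let $g$ be an independent standard Gaussian in $E_1$. Then $\|M_jg\|^2$ is distributed as $\chi^2_{n_1}\prod_{i=2}^j\chi_{n_i}^2/\nu_i^2$. We have $\mathbb E(\chi_n^2)^m\le n^me^{m^2/n}$ and $n_i\ge d_i/3$. Also, $\mathbb E_g\|M_jg\|^{2m}\ge(2m-1)!!\,\|M_j\|^{2m}$. Hence
$$(m/e)^m\,\mathbb E\|M_j\|^{2m}\le\mathbb E\|M_jg\|^{2m}\le(2d)^me^{3m^2\lambda_j}.$$
Take $m=\lceil1/\lambda_j\rceil\le2/\lambda_j$ and use Markov's inequality.

(4) We follow a fixed subspace through the product, as in the classical computation of Lyapunov exponents [16]. We may assume that $k<\min_{i\le j}n_i$, as otherwise the tail vanishes. Fix a $k$-dimensional subspace $V\subset E_1$, and let $\Gamma_i$ be the projection onto the orthogonal complement of $M_iV$ in $E_i$. Then
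$$\Gamma_{i+1}M_{i+1}=\nu_{i+1}^{-1}\Gamma_{i+1}H_i\Gamma_iM_i .$$
Given $M_i$, the projection $\Gamma_{i+1}$ depends only on the restriction of $H_i$ to $M_iV$, so it is independent of $H_i\Gamma_i$. Therefore $\mathbb E\|\Gamma_{i+1}M_{i+1}\|_F^2=\frac{n_{i+1}-k}{\nu_{i+1}^2}\,\mathbb E\|\Gamma_iM_i\|_F^2$. By (3),
$$\mathbb E\operatorname{tail}_k(M_j)\le\mathbb E\|\Gamma_jM_j\|_F^2\le2d\prod_{i\le j}\Big(1-\frac k{n_i}\Big)\le2d\,e^{-k\lambda_j}.\qquad∎$$

By (2), $h(x_0)=\nu_2\cdots\nu_tZ$ and $\nabla h(x_0)=\nu_2\cdots\nu_t\,[Ze_1+(Z\zeta_t+G_tM_t)^\top]$. Parts 1 (with $T=1$) and 2 of the lemma show that w.h.p.
$$a=(1+o(1))|Z|.\tag{4}$$

For a vector $z$ with nonzero entries, let $Y(z)=\{y:z_i(z_i+y_i)\ge0\text{ for all }i\}$ be the set of displacements that reverse no sign. Define
$$P=\{p\in E_1:G_jM_jp\in Y(z_{j+1})\text{ for all }j<t\},\qquad F(r)=\max\{\ell(p):p\in P,\ \|p\|\le r/\sqrt d\}.$$

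**Lemma 4.4.** *Fix $r>0$ and $0<\delta<1$. W.h.p. the following hold.*

1. *If $F(r)>(1+\delta)|Z|$, then $\rho\le r$.*
2. *If $\rho<r$, then $F(r)\ge(1-\delta)|Z|$.*
3. *If $P$ has no point of norm $r/\sqrt d$, then $\rho\le2r$ or $\rho=\infty$.*

*Proof.* By Lemma 4.3 there is $\eta=o(1)$, which we take to be at least $2r/\sqrt d$, such that w.h.p. $|\zeta_jp|<\eta$ for all $j$ and all $p\in E_1$ with $\|p\|\le2r/\sqrt d$. Each $Y(z_j)$ is convex and has $0$ in its interior. So (2) gives, for such $p$,
$$p\in(1-\eta)P\ \Longrightarrow\ e_1+p\in R\ \Longrightarrow\ p\in(1+\eta)P.$$
Moreover, a point $e_1+p\in R$ is adversarial exactly when $\ell(p)>(1+\zeta_jp)|Z|$.

For part 1, multiply the maximizer in $F(r)$ by $1-\eta$. For part 2, a silent adversarial example within distance $r/\sqrt d$ is a positive multiple of some $e_1+p$ with $\|p\|\le(1+\eta)r/\sqrt d$. Then $p/(1+\eta)$ is feasible for $F(r)$.

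In part 3, the convex set $P\ni0$ lies inside the ball of radius $r/\sqrt d$. Hence $R$ contains no point $e_1+p$ with $\|p\|=2r/\sqrt d$. Since $R$ is a convex cone that contains $e_1$ and not $0$, each of its points is a positive multiple of some $e_1+p$ with $\|p\|<2r/\sqrt d$. ∎

### 4.4 Passing Through a Layer

We estimate $F(r)$ by following the set of surviving perturbations through the network. The next lemma is the main step. It shows that a layer of $N$ neurons reduces the *squared* Gaussian width of a set at distance $\theta$ from the origin by about $cN\theta^3$, where
$$c=\frac2{3\pi}.$$
The constant arises as follows. Let $\xi,z$ be independent standard Gaussian scalars, with density $\varphi$. Then
$$\mathbb E(\theta\xi-|z|)_+^2=\theta^3\int_0^\infty2\varphi(\theta y)\,\mathbb E(\xi-y)_+^2\,dy,$$
and $2\varphi(0)\,\mathbb E\xi_+^3/3=c$. This substitution gives
$$c\theta^3-O(\theta^5)\le\mathbb E(\theta\xi-|z|)_+^2\le c\theta^3,\qquad\mathbb E(\theta\xi-|z|)_+^4=O(\theta^5),\qquad\Pr(\theta\xi>|z|)=O(\theta).\tag{5}$$

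Let $S$ be a compact subset of a Euclidean space $E$, and let $z\in\mathbb R^N$ and $G:E\to\mathbb R^N$ be independent standard Gaussians. Define $\nu,e,\Pi$ from $z$ as in Section 4.3, and put
$$S'=\{\nu^{-1}\Pi Gp:\ p\in S,\ Gp\in Y(z)\}.\tag{6}$$

**Lemma 4.5.** *Fix $K\ge1$. Let $N\ge1/\lambda$ and $\epsilon=\lambda^{1/3}$. Suppose that $S\neq\emptyset$, $\operatorname{rad}(S)\le K\sqrt\lambda$ and $w:=w(S)\le K$. Outside an event of probability $O(\epsilon)$, either $\operatorname{rad}(S')>K\sqrt\lambda$ or the following hold.*

1. *If $\theta=\min_{p\in S}\|p\|$, then $S'=\emptyset$ or $w(S')^2\le w^2-cN\theta^3+O(\epsilon)$.*
2. *If $S$ is convex and contains $0$, then $w(S')^2\ge w^2-cN\big(\operatorname{rad}(S)^2+2w^2/N\big)^{3/2}-O(\epsilon)$.*

*The implied constants depend only on $K$.*

*Proof.* Below, $C$ is a large constant depending on $K$. We may assume that $\epsilon$ is small enough that $C\epsilon<1$. Until $C$ is chosen, the implied constants do not depend on it. Call an event *likely* if it has probability $1-O(\epsilon)$. By Chebyshev's inequality, a variable of variance $O(\lambda)$ is likely to be within $\epsilon$ of its mean.

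Let $g\in E$ and $\xi,\gamma\in\mathbb R^N$ be further independent standard Gaussians. Put $u=\Pi\gamma/\nu$ and
$$X=\max_{p'\in S'}\langle\gamma,p'\rangle=\max\{\langle u,Gp\rangle:p\in S,\ Gp\in Y(z)\}.$$
If a one-sided bound on $X$ is likely, then for likely $(z,G)$ it holds with conditional probability at least $1/2$. By (1), it then holds for $w(S')$ up to an error of $2\operatorname{rad}(S')=O(\epsilon)$. It therefore suffices to bound $X$, which we do by applying Lemma 4.1 conditionally on $(z,\gamma)$. The following estimates are likely:
$$\nu^2=\tfrac N2(1+O(\epsilon)),\qquad\|u\|^2=1+O(\epsilon),\qquad\Big|\max_{p\in S}\langle g,p\rangle-w\Big|\le\epsilon .$$

*Part 1.* We use only that $\|p\|\ge\theta$ on $S$. If $cN\theta^3>K^2+1$, decrease $\theta$ until equality holds. In that case the argument below shows that $S'$ is likely empty. Put
$$D=cN\theta^3,\qquad b=\sqrt{(w^2-D+C\epsilon)_+},\qquad Q=\{y\in Y(z):b\langle u,y\rangle\ge b^2\}.$$
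Let $q$ be the shortest vector with $\theta\xi+q\in Y(z)$, namely
$$q_i=\operatorname{sign}(z_i)\,\big(-\operatorname{sign}(z_i)\,\theta\xi_i-|z_i|\big)_+ .$$
If $q_i\ne0$, then $\operatorname{sign}(z_i)\xi_i<0$, and so $\operatorname{sign}(z_i)(y_i-\|p\|\xi_i)\ge|q_i|$ for all $y\in Y(z)$ and $p\in S$. Hence $\langle q,y-\|p\|\xi\rangle\ge\|q\|^2$.

By (5), $\|q\|^2$ has mean $D+O(\lambda)$ and variance $O(N\theta^5)=O(\lambda)$. So it is likely that $\|q\|^2=D+O(\epsilon)$. Given $(z,\xi)$, the variable $\langle u,q\rangle$ is a centered Gaussian of variance at most $\|q\|^2/\nu^2$. Given $(z,\gamma)$, the variable $\operatorname{rad}(S)\langle u,\xi\rangle$ is a centered Gaussian of variance at most $K^2\lambda\|u\|^2$. Both are therefore likely to be $O(\epsilon)$.

On these events, $v=bu+q$ satisfies, for all $p\in S$ and $y\in Q$,
$$\langle v,y-\|p\|\xi\rangle\ge b^2+D-O(\epsilon),$$
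$$\|v\|\langle g,p\rangle\le\tfrac12\|v\|^2+\tfrac12(w+\epsilon)^2\le\tfrac12(b^2+D+w^2)+O(\epsilon).$$
Since $b^2+D\ge w^2+C\epsilon$, the first quantity exceeds the second when $C$ is large. By Lemma 4.1, it is likely that $GS\cap Q=\emptyset$. If $b=0$, this says that $S'=\emptyset$. If $b>0$, it says that $S'=\emptyset$ or $X<b$.

*Part 2.* Put $\bar\theta^2=\operatorname{rad}(S)^2+2w^2/N=O(\lambda)$ and $D=cN\bar\theta^3$. Since $0\in S'$, we may assume that $b^2:=w^2-D-C\epsilon>0$. In particular, $D=O(1)$.

Let $\tau=b\sqrt{2/N}$, and let $\bar\gamma$ be obtained from $\gamma$ by zeroing the coordinates where $z_i<0$. Condition on $g$, and let $p$ maximize $\langle g,p\rangle$ over $S$. Define
$$\tilde y=\|p\|\xi+\tau\bar\gamma,$$
and let $y=\tilde y+q$ be the point of $Y(z)$ nearest to $\tilde y$. The tuples $(z_i,\xi_i,\gamma_i,q_i)$ are i.i.d. Given $z_i$, the variable $\tilde y_i$ is a centered Gaussian of variance at most $\bar\theta^2$. By (5), $\|q\|^2$ has mean at most $D$ and variance $O(N\bar\theta^5)=O(\lambda)$. Gaussian integration by parts gives
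$$\mathbb E\,\bar\gamma_iq_i=-\tau\Pr(0<z_i<-\tilde y_i)=O(\tau\bar\theta).$$
Also $|q_i|\le|\tilde y_i|$, so $\mathbb E(\bar\gamma_iq_i)^2=O(\lambda)$. It is therefore likely that
$$\|q\|^2\le D+\epsilon,\qquad\|\bar\gamma\|^2=\tfrac N2(1+O(\epsilon)),\qquad|\langle\bar\gamma,q\rangle|+\|p\|\,|\langle\bar\gamma,\xi\rangle|=O(\epsilon\sqrt N).$$
It is also likely that $\|y\|\le\|\tilde y\|=O(\sqrt{N\lambda})$ and that $\sqrt\lambda\,|\langle\gamma,e\rangle|\le\epsilon$. On these events, for large $C$,
$$\big\|y-\|p\|\xi\big\|^2=\|\tau\bar\gamma+q\|^2\le b^2+D+O(\epsilon)\le(w-\epsilon)^2 .$$
As $w\ge\sqrt{C\epsilon}\ge\epsilon$, this gives $\big\|y-\|p\|\xi\big\|\le\langle g,p\rangle$. Furthermore, for a constant $C'$ depending on $K$,
$$\langle u,y\rangle=\frac{\langle\bar\gamma,y\rangle-\langle\gamma,e\rangle\langle e,y\rangle}{\nu}=\frac{\tau\|\bar\gamma\|^2}{\nu}+O(\epsilon)\ge b-C'\epsilon .$$
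Apply Lemma 4.1 to $Q=\{y'\in Y(z):\langle u,y'\rangle\ge b-C'\epsilon\}$. It is likely that $GS$ meets $Q$, that is, $X\ge b-C'\epsilon$. ∎

Since the depth may grow, we must check that the errors $\epsilon_j=\lambda_j^{1/3}$ can be summed.

**Lemma 4.6.** *Suppose that $T\le t$ and $\sum_{j<T}d_{j+1}\lambda_j^{3/2}\le B=O(1)$. Then*
$$\sum_{j=2}^Td_j\lambda_j^{3/2}\le3B+o(1)\qquad\text{and}\qquad\sum_{j\le T}\epsilon_j=o(1).$$

*Proof.* If $\lambda_j\le2\lambda_{j-1}$, then $d_j\lambda_j^{3/2}\le3d_j\lambda_{j-1}^{3/2}$. Otherwise $1/d_j>\lambda_j/2$, and so $d_j\lambda_j^{3/2}<2\sqrt{\lambda_j}$. Along indices of the second kind $\lambda_j$ at least doubles, so they contribute $O(\sqrt{\lambda_t})$. This proves the first claim.

For $y>0$, let $I$ be the set of $2\le j\le T$ with $y<\lambda_j\le2y$. By Cauchy–Schwarz and the first claim,
$$|I|^2\le\sum_{j\in I}d_j\sum_{j\in I}\frac1{d_j}\le O(y^{-3/2})\cdot2y .$$
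Hence $\sum_{j\in I}\epsilon_j=O(y^{1/12})$. Summing over $y=2^{-i}\lambda_t$ gives $O(\lambda_t^{1/12})=o(1)$. ∎

For a compact set $S\subset E_1$, let $S_1=S$, and obtain $S_{j+1}$ from $S_j$ by (6), using $z_{j+1}$ and $G_j$. Then $S_j$ is determined by $W_1,\dots,W_{j-1}$, and
$$M_j(S\cap P)\subset S_j\subset M_jS,\qquad S_t=M_t(S\cap P).$$
If $S$ is convex and contains $0$, then the same is true of every $S_j$.

**Corollary 4.1.** *Let $r$ be a constant, let $S\subset E_1$ be a fixed compact set with $\operatorname{rad}(S)\le r/\sqrt d$, and suppose that $\sum_{j\le T}\epsilon_j=o(1)$. W.h.p. the following hold, as long as the sets are nonempty.*

1. *$\operatorname{rad}(S_j)=O(\sqrt{\lambda_j})$ and $w(S_j)\le r+1$ for all $j\le T$.*
2. *At every step $j<T$, parts 1 and 2 of Lemma 4.5 hold for $S_j$, with $N=d_{j+1}$ and $\epsilon=\epsilon_{j+1}$. They also hold for any two compact subsets of $S_j$ specified as functions of $W_1,\dots,W_{j-1}$.*
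3. *$\sup_{p\in S\cap P}\ell(p)\le w(S_T)+o(1)$, with equality up to $o(1)$ if $T=t$.*

*Proof.* The bound on the radii follows from Lemma 4.3(3), because $\sum_{j\le T}e^{-1/\lambda_j}=o(1)$. Apply Lemma 4.5 successively, conditionally on $W_1,\dots,W_{j-1}$, with $\lambda=\lambda_{j+1}$ and a large $K=K(r)$. We have $w(S_1)\le r$, and part 1 of that lemma gives $w(S_{j+1})^2\le w(S_j)^2+O(\epsilon_{j+1})$. So the widths stay below $r+1$, and the hypotheses of the lemma persist. The total failure probability is $O(\sum_{j\le T}\epsilon_j)+o(1)=o(1)$. Part 3 follows from Lemma 4.3(1) and (1). ∎

### 4.5 Proof of Theorem 3.1

The claim about the distribution of $a$ follows from (4).

**The case $\beta=o(1)$.** Fix $r$, and let $S$ be the ball of radius $r/\sqrt d$ in $E_1$, so that $w(S)=r-o(1)$. By Lemma 4.6, Corollary 4.1 applies with $T=t$. Since $1/d_{j+1}\le\lambda_{j+1}$, part 2 of Lemma 4.5 gives w.h.p.
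$$w(S_t)^2\ge r^2-O\Big(\sum_{j=2}^td_j\lambda_j^{3/2}\Big)-o(1)=r^2-o(1).$$
Thus w.h.p. $F(r)\ge r-o(1)$. Applying Lemma 4.4(1) to a long and fine finite grid of values of $r$, we get that w.h.p. $\rho\le|Z|+o(1)$. The claim follows from (4) and $\rho\ge a$, since the law of $|Z|$ is fixed and has no atom at $0$.

**The case $\beta=\omega(1)$.** A perturbation can evade the walls of a layer by having a short image in the preceding layer. We will show that the perturbations with a short image form a set of small width, while the others pay the price in Lemma 4.5.

Fix $r>0$ and $0<\delta<1$. Choose constants $L\ge1$ and $B$, and define $\theta_j$, so that
$$2e^{-L}r^2\le\delta^3,\qquad\frac{cB}2\Big(\frac{\delta}{\sqrt{2L}}\Big)^3\ge r^2,\qquad\theta_j=\delta\sqrt{\frac{\lambda_j}{2L}} .$$
Let $T\le t$ be the least index with $\sum_{j<T}d_{j+1}\lambda_j^{3/2}\ge B$. Lemma 4.6 applies to $T-1$, and $\epsilon_T=o(1)$. Hence Corollary 4.1 applies to $T$ and to the ball $S$ of radius $r/\sqrt d$.

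Call $j<T$ *good* if $\operatorname{tail}_k(M_j)\le\delta^2d/r^2$ for $k=\lceil L/\lambda_j\rceil$. This property is determined by $W_1,\dots,W_{j-1}$. Given (3), Lemma 4.3(4) shows that each $j$ is bad with probability at most $\delta$. By Markov's inequality, with probability at least $1-2\delta-o(1)$ the good indices carry at least half of $\sum_{j<T}d_{j+1}\lambda_j^{3/2}$. In that case
$$\sum_{j\text{ good}}c\,d_{j+1}\theta_j^3\ge r^2 .\tag{7}$$

For a good $j$, cover $S_j$ by its inner part, where $\|p\|\le\theta_j$, and its outer part, where $\|p\|\ge\theta_j$. Decompose a Gaussian vector along the top $k$ left singular vectors of $M_j$ and their orthogonal complement. Since $S_j\subset M_jS$, the width of the inner part is at most
$$\theta_j\sqrt k+\frac r{\sqrt d}\sqrt{\operatorname{tail}_k(M_j)}\le2\delta .$$
Apply part 1 of Lemma 4.5 to each of the two parts, and combine the results using (1). We obtain
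$$w(S_{j+1})^2\le\max\big\{4\delta^2,\ w(S_j)^2-c\,d_{j+1}\theta_j^3\big\}+O(\epsilon_{j+1}).$$
For a bad $j$ we still have $w(S_{j+1})^2\le w(S_j)^2+O(\epsilon_{j+1})$.

Iterating and using (7), we get $w(S_T)\le2\delta+o(1)$, and hence $F(r)\le2\delta+o(1)$. By Lemma 4.4(2),
$$\limsup_{d\to\infty}\Pr(\rho<r)\le2\delta+\Pr(|Z|\le3\delta).$$
As $\delta$ is arbitrary, w.h.p. $\rho\ge r$.

**Constant depth.** Here $\beta=\omega(1)$ yields an index $j<t$ with $d_{j+1}=\omega(m^{3/2})$, where $m=\min_{i\le j}d_i$. On $R$, the output of layer $j$ is a linear function of rank at most $m$. So it lies in an $m$-dimensional subspace $V\ni e_j$ determined by $W_1,\dots,W_{j-1}$. Given these matrices, $W_j|_V,W_{j+1},\dots,W_t$ form a random network with input dimension $m\to\infty$. A silent adversarial example for $x_0$ gives one for $e_j$ in this network. We may therefore assume that $d_2=\omega(d^{3/2})$.

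Let $S$ be the sphere of radius $1/\sqrt d$ in $E_1$, and apply Corollary 4.1 with $T=2$. We have $w(S)\le1$, while $cd_2d^{-3/2}\to\infty$. So w.h.p. $S_2=\emptyset$, and hence $S\cap P=\emptyset$. By Lemma 4.4(3), $\rho\le2$ or $\rho=\infty$. We have just shown that the first alternative has probability $o(1)$. ∎

### 4.6 Proof of Theorem 3.2

The assumptions give $\lambda_j=(1+o(1))/d$ uniformly in $j$, so $\beta\to\beta_0$. They also give $t=O(\sqrt d)$. By Lemma 4.6, Corollary 4.1 applies with $T=t$.

Apply Theorem 4.1, with $s=\sqrt d$, to the restriction of each $H_i$ to the range of $M_i$. Since $\prod_{i\ge2}\big(1\pm2\sqrt{d/n_i}\big)=1+o(1)$, we get from (3) that w.h.p.
$$\|M_jp\|=(1+o(1))\|p\|\quad\text{uniformly in }j\le t\text{ and }p\in E_1.\tag{8}$$

Let $f(s)=s^2-c\beta_0s^3$. This function increases up to $s_*=\pi/\beta_0$ and decreases afterwards. It satisfies $f(s_*)=s_*^2/3$ and $f(2s_*)<0$. We claim that for every constant $r$, w.h.p.
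$$F(r)=\sqrt{f(\min\{r,s_*\})}+o(1).\tag{9}$$

For the lower bound, let $s=\min\{r,s_*\}$ and let $S$ be the ball of radius $s/\sqrt d$. By (8) and $d_{j+1}=\omega(d)$,
$$\operatorname{rad}(S_j)^2+2w(S_j)^2/d_{j+1}\le(1+o(1))s^2/d.$$
Summing part 2 of Lemma 4.5 over the layers gives $w(S_t)^2\ge f(s)-o(1)$.

For the upper bound, fix $s,\delta\ge0$ and let $S=\{p\in E_1:s\le\sqrt d\,\|p\|\le s+\delta\}$. By (8), every point of $S_j$ has norm at least $(1-o(1))s/\sqrt d$. Summing part 1 of Lemma 4.5 shows that w.h.p.
$$S_t=\emptyset\qquad\text{or}\qquad w(S_t)^2\le(s+\delta)^2-c\beta_0s^3+o(1).\tag{10}$$
Cover the ball of radius $r/\sqrt d$ by finitely many such shells, and use Corollary 4.1(3). Letting $\delta\to0$ after $d\to\infty$ proves (9).

Taking $s=2s_*$ and $\delta=0$ in (10), we see that w.h.p. $P$ has no point of norm $2s_*/\sqrt d$. By Lemma 4.4(3), $\rho\le4s_*$ or $\rho=\infty$.

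Now fix $\delta>0$. If $|Z|\ge s_*/\sqrt3+\delta$, then (9) and Lemma 4.4(2), with $r=5s_*$, exclude the first alternative w.h.p., so $\rho=\infty$. If $|Z|\le s_*/\sqrt3-\delta$, apply (9) and parts 1 and 2 of Lemma 4.4 to a fine finite grid of values $r\in(0,s_*]$. As $f$ is continuous and strictly increasing on $[0,s_*]$, w.h.p. $\rho$ is within $o(1)$ of the solution of $f(s)=Z^2$ in this interval. The remaining values of $Z$ have probability $O(\delta)$. The theorem follows from (4) on letting $\delta\to0$. ∎

## 5 Open Questions

For growing depth, Theorem 3.1 rules out silent adversarial examples only at distance $O(\|x_0\|/\sqrt d)$. We conjecture that for width $d$ and depth $\omega(d^{1/5})$ there are none at any distance. It would also be interesting to find the analogue of Theorem 3.2 at depth $\Theta(d^{1/5})$, and to determine how many neurons an attack must flip above the threshold.

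## References

[1] P. Bartlett, S. Bubeck and Y. Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. NeurIPS, 2021.

[2] O. Bastani, Y. Ioannou, L. Lampropoulos, D. Vytiniotis, A. Nori and A. Criminisi. Measuring neural net robustness with constraints. NIPS, 2016.

[3] S. Bubeck, Y. Cherapanamjeri, G. Gidel and R. Tachet des Combes. A single gradient step finds adversarial examples on random two-layers neural networks. NeurIPS, 2021.

[4] C.-H. Cheng, G. Nührenberg and H. Yasuoka. Runtime monitoring neuron activation patterns. DATE, 2019.

[5] F. Croce and M. Hein. A randomized gradient-free attack on ReLU networks. GCPR, 2018.

[6] A. Daniely and I. Mehalel. Most convolutional networks suffer from small adversarial perturbations. arXiv:2602.03415, 2026.

[7] A. Daniely and H. Schacham. Most ReLU networks suffer from $\ell^2$ adversarial perturbations. NeurIPS, 2020.

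[8] C. Geng, N. Le, X. Xu, Z. Wang, A. Gurfinkel and X. Si. Towards reliable neural specifications. ICML, 2023.

[9] I. Goodfellow, J. Shlens and C. Szegedy. Explaining and harnessing adversarial examples. ICLR, 2015.

[10] Y. Gordon. Some inequalities for Gaussian processes and applications. Israel J. Math. 50, 1985.

[11] B. Hanin and M. Nica. Products of many large random matrices and gradients in deep neural networks. Comm. Math. Phys. 376, 2020.

[12] B. Hanin and D. Rolnick. Complexity of linear regions in deep networks. ICML, 2019.

[13] Z. Kabluchko. Face numbers of high-dimensional Poisson zero cells. arXiv:2110.08201, 2021.

[14] Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. IEEE Trans. Inform. Theory 56, 2010.

[15] A. Montanari and Y. Wu. Adversarial examples in random neural networks with general activations. arXiv:2203.17209, 2022.

[16] C. M. Newman. The distribution of Lyapunov exponents: exact results for random matrices. Comm. Math. Phys. 103, 1986.

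[17] C. Szegedy et al. Intriguing properties of neural networks. ICLR, 2014.

[18] C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. COLT, 2015.

[19] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.
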